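# Chainworlds Are Extremal: Competitive Interventions on Work-or-Rest Planners within a Single Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI agent that helps someone through a frictionful task, such as physical therapy, has one episode in which to learn how much help is needed. Behavior Model Reinforcement Learning (BMRL) learns over repeated episodes, using a small *chainworld* as a stand-in for the human. We show that the repetition and the stand-in can both be dropped at a constant price, and we determine that price.

Our humans plan in an arbitrary countable MDP with two actions, work and rest, where resting either changes nothing or ends in disengagement. The AI has $K$ interventions with adjustable doses. Their effects grow at least in proportion to their cost, and one of them suffices everywhere at some dose $M$. We give a policy that observes no states and knows only a lower bound $\gamma$ on the human's discount factor. For any $\eta\in(0,1]$, its expected spending is at most $2K(1+\eta)^2$ times what an omniscient AI needs to keep the human working. It causes $O(K(1+\log M+T\log(1/\gamma))/\eta)$ lapses in $T$ steps of work. Any ratio below $2K$ requires lapses on a constant fraction of steps.

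With one intervention, and a goal of known value as the only benefit, a three-window version of the policy also decides when to stop helping, again with an optimal cost factor. Both results follow from comparison inequalities that chainworlds satisfy with equality.

## 1 Introduction

A patient in physical therapy (PT) exercises for months before the benefit arrives. An AI agent can help by lightening the burden, emphasizing the goal, or lengthening the patient's planning horizon. Strong interventions are expensive, while weak ones lead to missed sessions, and any missed session may be the last. The AI must therefore find the right amount of help during the patient's only course of treatment.

Nofshin et al. [8] formalize this setting as BMRL. The human solves a Markov Decision Process (MDP), and the AI temporarily changes its parameters. To personalize quickly, their AI fits a one-dimensional human model, the chainworld. They identify several larger models with the same optimal AI policies, and find in simulation that the fit tolerates some misspecification. Their approach needs a given mapping from true states to the chain, is evaluated over fifteen episodes per person, and has no learning guarantee.

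This leaves open the question that motivates the framework. *How well can an AI do, before the human disengages, if the human's world is arbitrarily complex and entirely unknown?* The obstacle is that the help required can jump at any step, and no state need ever be visited twice.

In this paper, we answer the question for two-action tasks with graded interventions. The idea is that a planner's refusal carries information about the future. If a cheap intervention were going to suffice for much of the coming period, that period would be attractive under a stronger one, and the human would have accepted the stronger one today. A refusal therefore certifies that even an omniscient AI is about to spend heavily.

Under the assumptions of Section 3, we prove three results.

- A *staircase* policy, which raises the dose after a refusal and otherwise tapers it, has a constant competitive ratio in a single episode (Theorem 1).
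- Chainworlds are the extreme cases among these humans (Theorems 2 and 3). When the goal is the only benefit and its value is known, this yields a rule for withdrawing help (Theorem 4).
- Both competitive constants are optimal. For one intervention with a proportional effect and $\gamma\ge1/2$, the tradeoff between spending and lapses is optimal up to a constant factor (Theorem 6).

None of the bounds depends on the number of states or of human parameters.

## 2 Related Works

*Interventions on planning humans.* Beyond [8], Moore et al. [6] study interventions on hyperbolic discounters, and Narayanan et al. [7] select interventions using the human's policy and value function. These methods rely on a model of the human. We measure how much such a model can be worth.

*Learning from acceptances and refusals.* Posted-price learning competes with the best fixed price [5]. Paes Leme et al. [9] compete with the best price at every step, with a loss that is small when the buyer's value moves slowly. Chawla et al. [1] obtain constant-factor pricing guarantees for particular processes of evolving values, and Schmit and Johari [11] study users who leave when a threshold is crossed. We also compete with the best dose at every step, but place no bound on how fast it moves. The regularity we need comes from the Bellman equation.

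*Indices and maximal inequalities.* For reward interventions, the least sufficient dose is a transform of a Gittins index [3, 4, 12]. Adjusting an offer only when the agent would stop is the idea behind Weber's prevailing charge [13], and up-and-down dosing goes back to Dixon and Mood [2]. The basic case of Theorem 2 is a discounted, stochastic relative of Riesz's one-sided maximal inequality [10]. Theorem 3(b) is a standard break-even argument. To our knowledge, the comparison across discount factors, Theorem 3(a), and the competitive guarantees and their lower bounds are new.

## 3 BMRL with Graded Interventions

### 3.1 Assumptions on the human agent

The human has a countable set of nonterminal states and two actions. *Working* moves the state according to a substochastic kernel $P$. The missing probability ends the episode, and a part $g(s)$ of it is the probability of reaching the goal. *Resting*, which we call a *lapse*, causes disengagement with probability at most $p$ and otherwise leaves the state unchanged.

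At each step the AI offers an intervention $i\in\{1,\dots,K\}$ at a dose $x\ge1$. As in [8], the human plans as though the offer were permanent, although it lasts for one step.

**Definition 1 (Work-or-rest human).** An offer $(i,x)$ gives the human a discount factor $\gamma_{i,x}\in[\gamma,1)$, where $\gamma>0$, and a bounded benefit function $b_{i,x}\ge0$. The human's value is the bounded solution of

$$V_{i,x}=\max\{0,\ b_{i,x}-1+\gamma_{i,x}PV_{i,x}\}.\tag{1}$$

The human *accepts* the offer, and works, if the second term is nonnegative. Otherwise the human *refuses* and rests.

Every MDP with bounded rewards and these two actions has this form. Let $q(s)$ be the value of resting forever, equal to the terminal reward at terminal states. Let $h(s)$ be the gain over $q(s)$ from working once and then resting forever, and choose $C>0$ with $h\ge-C$. A stationary policy that rests once rests forever. Hence (1) holds with $b=1+h/C$ and $V=(V^*-q)/C$.

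**Assumption 1 (Dose response).** There is an *elasticity* $\varepsilon>0$ such that, for all $i$ and $x\le x'$,

$$\gamma_{i,x}\le\gamma_{i,x'},\qquad b_{i,x'}\ge(x'/x)^\varepsilon\,b_{i,x}.$$

For example, suppose the burden is a constant $c$, the goal is worth $r_g$, and quitting is worth nothing. Then $b(s)=\gamma_{i,x}r_g\,g(s)/c$, and the following interventions satisfy the assumption.

- *Goal.* Making $r_g$ proportional to $x$ gives $\varepsilon=1$.
- *Burden.* Making $c$ proportional to $x^{-\varepsilon}$ gives elasticity $\varepsilon$.
- *Discount.* A healed shoulder pays off every day, so $r_g=r/(1-\gamma_{i,x})$. Making the horizon $\gamma_{i,x}/(1-\gamma_{i,x})$ proportional to $x$ then gives $\varepsilon=1$.

We write $X_0,X_1,\dots$ for the states visited by working, and $T\le\infty$ for the number of work steps until the episode ends. Stopping times are at most $T$. They may use extra randomness, but not future transitions.

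### 3.2 The AI agent

Doses are measured by their cost. The AI pays $x$ when dose $x$ is accepted, and lapses are counted separately. The minimum dose $1$ can represent a step without intervention, which also has a cost in the experiments of [8].

Let $m_i(s)$ be the infimum of the doses of $i$ accepted at $s$, and let $m(s)=\min_i m_i(s)$. If the AI discounts work steps by $\beta\in(0,1]$, even an omniscient AI must spend

$$\mathrm{OPT}=\mathbb E\sum_{t<T}\beta^t\,m(X_t)$$

to keep the human working to the end. Our AI does not know $P$ or the benefits. It observes only whether the human works.

## 4 Rapid Personalization via a Staircase

**Definition 2 (Staircase policy).** Fix a step $\eta>0$ and a taper $a\in(0,1]$. Keep one dose $x^i$ for each intervention, initially $1$, and always offer an intervention whose dose is smallest.

- If the human refuses, multiply that dose by $1+\eta$.
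- If the human works, replace every $x^j$ by $\max\{1,ax^j\}$.

**Theorem 1 (Single-episode guarantee).** *Consider a work-or-rest human satisfying Assumption 1. Let $a\beta<1$, and put*

$$k=\max\Big\{1,\frac{\log\gamma}{\log(a\beta)}\Big\},\qquad K_\eta=1+(K-1)(1+\eta).$$

*(a) The staircase's expected discounted spending is at most*

$$\rho=(1+\eta)\,(1+k/\varepsilon)\,K_\eta^{\,k/\varepsilon}$$

*times the expected discounted sum of $m$ over the same work steps. In particular, it is at most $\rho\cdot\mathrm{OPT}$.*

*(b) Suppose some offer $(i^*,M)$ is accepted at every reachable state. While at most $n$ work steps have been taken, the number of lapses is at most*

$$K\Big(2+\frac{\log M+n\log(1/a)}{\log(1+\eta)}\Big).$$

The proof is in Appendix B.1. With $a=\gamma$ and $\varepsilon=1$, the ratio is at most $2K(1+\eta)^2$. For a single intervention and small $\eta$, complete knowledge of the patient therefore saves at most about half of the cost.

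The policy does not need to know $M$ or $\varepsilon$. If the AI is no more patient than the human ($\beta\le\gamma$), it can take $a=1$, and the bound on lapses no longer grows with the length of the task.

## 5 Theoretical Analysis: How Far Can a Human Be from a Chainworld?

In this section we fix one intervention and drop its index. Two chainworlds from [8], both without loss of progress, serve as reference points. In the *sure chain*, every work step moves one state closer to the goal. In the *one-state chain*, every work step reaches the goal with the same probability and otherwise changes nothing.

### 5.1 Chainworlds are the extreme cases

Our first inequality limits how soon, and how often, a weaker dose can suffice after a refusal.

**Theorem 2 (Steepest goal gradient).** *Under Assumption 1, let $1\le x\le\bar x$ and $u=(x/\bar x)^\varepsilon$. Suppose $V_{\bar x}(X_0)=0$, as happens when $\bar x$ is refused. For every $\delta\in(0,1)$ and stopping time $\tau$,*

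$$\mathbb E\sum_{t<\tau}\delta^t\,\mathbf 1\{x\text{ is accepted at }X_t\}\ \le\ u^{1/k}\,\mathbb E\sum_{t<\tau}\delta^t,\qquad k=\max\Big\{1,\frac{\log\gamma}{\log\delta}\Big\}.$$

The proof is in Appendix A.1. For equality, take a sure chain with discount $\gamma$ and goal value proportional to $x^\varepsilon$. Let $\bar x$ and $x$ be the break-even doses at distances $N$ and $j$ from the goal. Then $u=(\gamma^{N-j}-\gamma^N)/(1-\gamma^N)$, which is exactly the $\gamma$-discounted share of the last $j$ of the $N$ steps.

Our second inequality measures help per success. Call a human *goal-only with stake $\psi$* if $b=\psi g$. With discount $\gamma$, such a human breaks even on a sure chain of length

$$n(\psi)=\frac{\log\big(1+(1-\gamma)\psi/\gamma\big)}{\log(1/\gamma)}.$$

**Theorem 3 (Two chainworlds bound every goal-only human).** *Fix $P$, $g$ and the discount $\gamma$, and let $V_\psi$ be the value with stake $\psi$.*

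*(a) If $0<\psi\le\bar\psi$ and $V_{\bar\psi}(X_0)=0$, then every stopping time $\tau$ satisfies*

$$\mathbb E\,\#\{t<\tau:\psi\text{ is refused at }X_t\}\ \ge\ \big(n(\bar\psi)-n(\psi)\big)\Pr(\text{goal by }\tau).$$

*(b) If $\sigma$ is the first time that $\psi$ is refused or the episode ends, then $\mathbb E\sigma\le\psi\Pr(\text{goal by }\sigma)$.*

The proof is in Appendix A.2. The sure chain attains (a) when both lengths are integers. The one-state chain with success probability $1/\psi$ attains (b).

Part (a) says that, among humans who are equally reluctant to begin, the one on the sure chain needs the least help per success, at every level of help. This holds for any dynamics under work, including relapses and shortcuts.

### 5.2 When should the AI stop helping?

The chainworld policies in [8] have three windows: the human needs no help, receives help, or is beyond worthwhile help. Theorem 3 lets us draw these windows without a chain, using the largest dose needed so far.

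Let the goal be worth $w$ to an AI that does not discount. The return of a policy $\pi$, with costs multiplied by $\kappa$, is

$$J_\kappa(\pi)=w\Pr(\text{goal})-\kappa\,\mathbb E[\text{spending}].$$

Suppose dose $x$ produces stake $\theta x$, where the AI knows $\theta$, and let $x^*=\sqrt{w/\theta}\ge1$. The *three-window staircase* is the staircase with $a=1$, except that it withdraws for good when the next dose would exceed $x^*$.

**Theorem 4 (Three windows without a model).** *Consider one intervention and a work-or-rest human with $b_x=\theta xg$ and nondecreasing $\gamma_x$. Suppose $(1-\gamma_x)\theta x/\gamma_x\le B$ for $1\le x\le x^*$. Put*

$$\varphi(B)=\frac{B^2}{B-\log(1+B)},\qquad \kappa=(1+\eta)^2\varphi(B),\qquad L=\Big\lfloor\frac{\log x^*}{\log(1+\eta)}\Big\rfloor.$$

*Then, with the supremum taken over omniscient policies,*

$$J_1(\text{three-window staircase})\ \ge\ (1-p)^L\,\sup_\pi J_\kappa(\pi).$$

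The proof is in Appendix B.2. In PT, $B$ bounds the perceived daily value of recovery divided by the daily burden. We have $2\le\varphi(B)\le2+4B/3$ and $\varphi(1)\approx3.26$. For the discount intervention of Section 3.1, $B=r/c$, however myopic the patient is.

### 5.3 Other humans covered by the analysis

A human who learns about the task while working, by Bayesian updating from a correct prior, is already covered: the state can include the history of discrete observations. Three further variations need only small changes.

**Proposition 5 (Variations).** *Theorem 1 extends to each of the following cases.*

*(a) Setbacks. Let $K=1$ and let choices follow (1). A lapse may move the human to any state at which the same dose is refused. Spending is then compared with the sum of $m$ over the states actually worked in.*

*(b) Hyperbolic discounting. Let episodes have bounded length. The human replans at every step using a dose-independent discount function $d$, with $d(0)=1$ and nondecreasing ratios $d(t+1)/d(t)\in(0,1)$. Take $\gamma=d(1)$.*

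*(c) Imperfect choice. For some $\nu\ge1$, the human works at dose $x$ whenever the planner in (1) would accept a dose of that intervention no larger than $x/\nu$. Other choices are arbitrary but do not foresee transitions. Replace $\rho$ and $M$ by $\nu\rho$ and $\nu M$, keeping the planner's $m$.*

The proof is in Appendix B.3.

## 6 Lower Bounds: Can Another AI Do Better?

We now allow any randomized AI that observes the human's states and actions and knows the distribution from which the human is drawn. We set $p=0$ and $\beta=1$.

**Theorem 6 (Optimality).**

*(a) Fix $K$, $\varepsilon$ and $\rho<(1+1/\varepsilon)K^{1/\varepsilon}$. There are $\lambda>0$ and $M$ with the following property. For every $\gamma$ and arbitrarily large $T$, there is a distribution over $T$-step humans satisfying the hypotheses of Theorem 1 on which any AI that completes the episode with at most $\lambda T$ expected lapses spends more than $\rho\cdot\mathrm{OPT}$ in expectation.*

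*(b) Let $K=\varepsilon=1$. For every $\gamma$ and $\lambda>0$, and arbitrarily large $T$, there is such a distribution, with $M$ depending only on $\gamma$ and $\lambda$, on which any such AI spends at least $\frac{1-\gamma}{200\lambda}\,\mathrm{OPT}$ in expectation.*

*(c) Let $\kappa<\varphi(B)$ and $\zeta>0$. No AI that is ignorant of the transitions guarantees $J_1\ge\zeta\sup_\pi J_\kappa(\pi)$ on all instances of Theorem 4.*

The proof is in Appendix C. The instances in (a) and (b) use intermediate benefits, which in (a) differ between interventions. The instances in (c) are the two reference chainworlds.

**There is a sharp threshold for personalization.** Every ratio above $(1+1/\varepsilon)K^{1/\varepsilon}$ is attainable with a long-run lapse rate that vanishes as $\gamma\to1$. Every smaller ratio requires a lapse rate bounded away from zero.

**Foresight makes a human easier to help.** For $K=\varepsilon=1$ and $\gamma\ge1/2$, the staircase with $\eta=1$ and $a=2^{-\lambda}$ has long-run lapse rate at most $\lambda$ and ratio $O(1+(1-\gamma)/\lambda)$. Part (b) matches this, so the loss on myopic humans cannot be avoided.

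## 7 Conclusion and Future Work

For work-or-rest planners with graded interventions, an AI can personalize within one episode without learning the human's world or a mapping to a chain. Chainworlds enter the analysis as extreme cases, and they determine the exact price of not having a model.

The results have limits. They need adjustable doses, whereas [8] uses a fixed menu. They do not cover interventions that change which route the human takes, habituation, or humans who refuse strategically to obtain larger doses. When lapses are very dangerous, even the few that we allow may be too many. Our guarantees also concern the AI's cost, and they presume that the person wants the goal. Finally, Theorem 2 constrains acceptance data without reference to any state space, so a user study could test the planning assumption directly.

## A Comparisons with Chainworlds

The right side of (1) is a monotone contraction in $V$. Hence any bounded function that dominates its own image also dominates $V$. This *comparison principle* has two consequences. First, increasing the benefit or the discount preserves acceptance. Second, if $\bar V$ has at least the discount of $V$ and has benefit $\bar b\ge b/u$, with $0<u\le1$, then

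$$u\bar V\ge V.\tag{2}$$

Indeed, $u\bar V\ge\max\{0,u\bar b-u+\bar\gamma P(u\bar V)\}$ and $u\bar b-u\ge b-1$.

### A.1 Proof of Theorem 2

Use bars for quantities at dose $\bar x$. Let $V$ and $b$ refer to dose $x$, and let $A(s)$ indicate that $x$ is accepted at $s$. Put $D=u\bar V-V$, with $D=0$ after the episode ends. By (2), $D\ge0$ and $D(X_0)=0$.

**The case $\delta\le\gamma$.** We have

$$\bar\gamma P(u\bar V)\le u\bar V+u-b,\qquad \bar\gamma PV\ge V+A-b.$$

The first inequality follows from (1). The second holds at accepting states because $\gamma_xPV=V+1-b$ there, and at refusing states because $V=0$ there. Subtracting gives

$$\delta PD\le\bar\gamma PD\le D+u-A.\tag{3}$$

So $\delta^tD(X_t)+\sum_{j<t}\delta^j(A(X_j)-u)$, stopped at $\tau$, is a bounded supermartingale starting from $0$. Since $D\ge0$,

$$\mathbb E\sum_{t<\tau}\delta^t\,(A(X_t)-u)\le0.\tag{4}$$

**The case $\delta>\gamma$.** Let $F(v)=v^{1/k}$, so that $F(\gamma^t)=\delta^t$. On a given path, put $z=\gamma^\tau$. Let $E\subseteq[z,1]$ be the union of the intervals $[\gamma^{t+1},\gamma^t]$ over $t<\tau$ with $A(X_t)=1$. We claim that

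$$\int_EF'-F(u)\big(1-F(z)\big)\ \le\ F'(u)\big(|E|-u(1-z)\big).\tag{5}$$

The left side equals $(1-\delta)\sum_{t<\tau}\delta^t(A(X_t)-u^{1/k})$. The right side equals $F'(u)(1-\gamma)\sum_{t<\tau}\gamma^t(A(X_t)-u)$, whose expectation is nonpositive by (4). So (5) proves the theorem.

The left side of (5) minus the right side is

$$\Delta=\int_E\big(F'-F'(u)\big)-F(u)\big(1-F(z)\big)+uF'(u)(1-z).$$

We use that $F'$ decreases, that $uF'(u)=F(u)/k$, and that $1-F(v)\ge(1-v)/k$ on $[0,1]$.

If $z\ge u$, the integral is nonpositive, and so is the sum of the other two terms. If $z<u$, the integral is at most $F(u)-F(z)-F'(u)(u-z)$, which gives

$$\Delta\le-F(z)\big(1-F(u)\big)+F'(u)\,z\,(1-u).$$

Concavity gives $F(z)\ge zF(u)/u=kzF'(u)$, so again $\Delta\le0$. ∎

### A.2 Proof of Theorem 3

**Part (a).** Make $P$ stochastic by adding the goal $s_g$ and one other terminal state $s_e$. Write $V=V_\psi$, and extend it by $V(s_g)=\psi/\gamma$ and $V(s_e)=0$. Put $H=1/(1-\gamma)$ and $U=V+H$. At nonterminal states, (1) becomes

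$$U=\max\{H,\gamma PU\},$$

with $U=\gamma PU$ where $\psi$ is accepted and $U=H$ where it is refused. Define $\bar V$ and $\bar U$ in the same way for $\bar\psi$, and set

$$r=\frac{\bar U(s_g)}{U(s_g)}=\gamma^{-(n(\bar\psi)-n(\psi))},\qquad W=1+\frac{\bar V-rV}{H}=r-\frac{rU-\bar U}{H}.$$

Since $1\le r\le\bar\psi/\psi$, inequality (2) gives $\bar V\ge rV$, so $W\ge1$. The function $rU$ dominates $\bar U$ at both terminal states and satisfies $rU\ge\max\{H,\gamma P(rU)\}$ elsewhere. By the comparison principle, $rU\ge\bar U$, so $W\le r$. Also $W(X_0)=1$ and $W(s_g)=r$.

Where $\psi$ is accepted,

$$rU-\bar U\le\gamma P(rU-\bar U)\le P(rU-\bar U),$$

so $PW\le W$. Where $\psi$ is refused, $W=\bar U/H$. Since $W\le\bar U/H$ everywhere, at such states

$$PW\le P\bar U/H\le W/\gamma.$$

Jensen's inequality now gives

$$P\log W\le\log W+\log(1/\gamma)\,\mathbf 1\{\psi\text{ is refused}\}.$$

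Stop at $\tau\wedge j$, use $\log W\ge0$, and let $j\to\infty$. We obtain

$$\log r\cdot\Pr(\text{goal by }\tau)\le\log(1/\gamma)\,\mathbb E\,\#\{t<\tau:\psi\text{ is refused at }X_t\}.$$

Dividing by $\log(1/\gamma)$ proves (a).

**Part (b).** Return to the substochastic $P$, with $V=0$ after the episode ends. Before $\sigma$ we have $V\le\psi g-1+PV$, so

$$0\le V(X_0)\le\mathbb E\sum_{t<\sigma\wedge j}\big(\psi g(X_t)-1\big)+\mathbb EV(X_{\sigma\wedge j}).$$

The expected sum of $g$ is the probability of reaching the goal in these steps. Thus $\mathbb E(\sigma\wedge j)\le\psi+\sup V$, and $\sigma$ is almost surely finite. Since $V(X_\sigma)=0$, the last term vanishes as $j\to\infty$. ∎

## B Guarantees for the Staircase

### B.1 Proof of Theorem 1

The largest dose is always at most $1+\eta$ times the smallest. This holds initially, and both updates preserve it. Let $x^i_t$ be the doses at work step $t$, and let $y_t=\min_ix^i_t$ be the payment. Then

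$$\sum_ix^i_t\le K_\eta\,y_t.\tag{6}$$

**Part (a).** Write $\langle f\rangle=\mathbb E\sum_t\beta^tf_t$, summing over the work steps that are taken. We truncate at a fixed number of steps, so that $\langle y\rangle$ is finite. Monotone convergence removes the truncation at the end.

Put $\alpha=\varepsilon/k$ and fix $v\in(0,1)$. Call step $t$ *$i$-cheap* if $m_i(X_t)<vx^i_t/(1+\eta)$.

Each refusal of intervention $i$ opens a *window*, consisting of the work steps before the next refusal of $i$. Suppose dose $\bar x$ is refused just before work step $\sigma$. Within that window,

$$x^i_{\sigma+t}=\max\{1,(1+\eta)\bar xa^t\}.$$

Because $m_i\ge1$, an $i$-cheap step has $x^i>1$. It therefore lies in a window, its dose $x^i$ is the second term of the maximum, and the dose $v\bar x>1$ is accepted there.

Lapses do not move the state, so the window is a piece of the work chain ending at a stopping time. Conditional on the history at its start, apply Theorem 2 with $x=v\bar x$ and $\delta=a\beta$. (If $v\bar x\le1$, the window has no cheap steps.) Multiply by $\beta^\sigma(1+\eta)\bar x$ and sum over windows to get

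$$\langle x^i\,\mathbf 1\{i\text{-cheap}\}\rangle\le v^\alpha\langle x^i\rangle.$$

A step with $m(X_t)<vy_t/(1+\eta)$ is $i$-cheap for some $i$. Summing over $i$ and using (6),

$$\big\langle y\,\mathbf 1\{m<vy/(1+\eta)\}\big\rangle\le K_\eta v^\alpha\langle y\rangle.$$

With $v_0=K_\eta^{-1/\alpha}$, it follows that

$$\langle m\rangle\ge\int_0^{v_0}\frac{\big\langle y\,\mathbf 1\{m\ge vy/(1+\eta)\}\big\rangle}{1+\eta}\,dv\ge\frac{\langle y\rangle}{1+\eta}\int_0^{v_0}(1-K_\eta v^\alpha)\,dv=\frac{\langle y\rangle}{\rho}.$$

**Part (b).** The dose of $i^*$ is raised only when it is below $M$. It therefore stays at most $(1+\eta)M$, and every dose stays at most $(1+\eta)^2M$. After $L_i$ refusals of $i$ and at most $n$ work steps, $x^i\ge(1+\eta)^{L_i}a^n$. Solve for $L_i$ and sum over $i$. ∎

### B.2 Proof of Theorem 4

We have $1/\varphi(B)=\int_0^1v/(1+Bv)\,dv$. So $\varphi$ is increasing and at least $2$, and Jensen's inequality gives $\varphi(B)\le2+4B/3$.

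**The cost of a success after a refusal.** Suppose $\bar x\le x^*$ is refused at $X_0$. Put $\bar\gamma=\gamma_{\bar x}$ and $\bar B=(1-\bar\gamma)\theta\bar x/\bar\gamma\le B$. For $0<y\le\bar x$, consider an auxiliary human with discount $\bar\gamma$ and stake $\theta y$.

If this human refuses at $s$, then $m(s)\ge y$. This is immediate for $y<1$, and follows from $\gamma_y\le\bar\gamma$ otherwise. Integrating Theorem 3(a) over $y$, every stopping time $\tau$ therefore satisfies

$$\mathbb E\sum_{t<\tau}m(X_t)\ge\frac{\bar x\Pr(\text{goal by }\tau)}{\log(1/\bar\gamma)}\int_0^1\log\frac{1+\bar B}{1+\bar Bv}\,dv.$$

The integral equals $\bar B/\varphi(\bar B)$, and $\log(1/\bar\gamma)\le(1-\bar\gamma)/\bar\gamma$. Hence

$$\mathbb E\sum_{t<\tau}m(X_t)\ge\frac{\theta\bar x^2}{\varphi(B)}\Pr(\text{goal by }\tau).\tag{7}$$

**Phases.** Put $x_j=(1+\eta)^j$, and run the work chain to its end. Let $\sigma_0=0$. For $0\le j\le L$, let $\sigma_{j+1}$ be the first $t\ge\sigma_j$ at which $x_j$ is refused, or $T$ if there is none. Phase $j$ is $[\sigma_j,\sigma_{j+1})$, and phase $L+1$ is $[\sigma_{L+1},T)$. Phases may be empty.

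Let $G_j$ be the probability of reaching the goal in phase $j$. For $j\le L$, define

$$\Pi_j=\sum_{t\in\text{phase }j}\big(wg(X_t)-x_j\big).$$

Theorem 3(b) gives

$$\mathbb E\Pi_j\ge(w-\theta x_j^2)\,G_j\ge0.\tag{8}$$

The same argument shows that the conditional expected return from the rest of phase $j$ is nonnegative at every stopping time within it.

The staircase earns $\Pi_j$ in expectation if the human survives the $j$ lapses that precede phase $j$. Given the work chain up to $\sigma_j$, this has probability at least $(1-p)^L$ and is independent of later transitions. Therefore

$$J_1(\text{three-window staircase})\ge(1-p)^L\sum_{j\le L}\mathbb E\Pi_j.$$

**The omniscient policy.** Any policy $\pi$ follows the work chain until some stopping time $\tau$, paying at least $m(X_t)$ at each step. We bound its return $J_\kappa$ phase by phase.

In phase $0$ it pays at least $x_0=1$ per step, and stopping early gives up a nonnegative expected return at that price. So it earns at most $\mathbb E\Pi_0$.

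Phase $j\ge1$ begins with a refusal of $x_{j-1}$. Let $G'_j\le G_j$ be the probability that $\pi$ reaches the goal in this phase. By (7), its return there is at most

$$\big(w-\kappa\theta x_{j-1}^2/\varphi(B)\big)G'_j=(w-\theta x_j^2)\,G'_j.$$

For $j\le L$, this is at most $\mathbb E\Pi_j$ by (8). For $j=L+1$ it is nonpositive, because $x_{L+1}>x^*$. So $J_\kappa(\pi)\le\sum_{j\le L}\mathbb E\Pi_j$. ∎

### B.3 Proof of Proposition 5

**(a)** With $K=1$, every lapse opens a new window. The refused dose is still refused at the window's first state, and the state follows $P$ within the window. These are the only facts about lapses used in B.1.

**(b)** Put $\gamma_t=d(t+1)/d(t)$, and define $V^{(t)}=\max\{0,b-1+\gamma_tPV^{(t+1)}\}$ by backward induction on the remaining length of the episode. The human accepts when the second term is nonnegative for $t=0$. Since $\gamma_t$ is nondecreasing, so is $V^{(t)}$. At an accepting state, the second term is therefore nonnegative for every $t$.

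Put $D_t=u\bar V^{(t)}-V^{(t)}$. Induction gives $D_t\ge0$ as in (2), and a refusal gives $D_0(X_0)=0$. The calculation for (3) gives $\gamma PD_{t+1}\le\gamma_tPD_{t+1}\le D_t+u-A$. The rest of A.1 and B.1 is unchanged.

**(c)** A lapse at dose $\bar x$ implies that $\bar x<\nu$ or that the planner refuses $\bar x/\nu$. In B.1, call a step $i$-cheap if $m_i(X_t)<vx^i_t/(\nu(1+\eta))$. Windows with $\bar x<\nu$ contain no cheap steps. In the others, apply Theorem 2 to the doses $\bar x/\nu$ and $v\bar x/\nu$. The final integral loses a factor $\nu$. For the bound on lapses, the offer $(i^*,\nu M)$ and all larger doses of $i^*$ always produce work. ∎

## C Proof of the Lower Bounds

### C.1 Theorem 6(a)

**The humans.** Let $\ell$ be a large multiple of $K$, and put $M=\ell$ and $\lambda=\ell^{-4}$. Work moves deterministically along a line of $T$ states, divided into blocks of $\ell^2$ states. The discount is $\gamma$ under every offer.

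Each block has an independent uniform phase $z\in\mathbb Z_\ell$, unknown to the AI. State $t$ is a *start* for intervention $i$ if it begins a block or if $t\equiv z+i\ell/K\pmod\ell$. These starts cut the line into segments. On the last state of a segment of length $q$, put

$$b_{i,x}=(x/M)^\varepsilon\,\gamma^{1-q}\,\frac{1-\gamma^q}{1-\gamma}.$$

Put $b_{i,x}=0$ elsewhere. Assumption 1 holds.

For $x\le M$, backward induction gives $V_{i,x}=0$ at every start. A state with $j$ steps left in its segment, counting itself, then accepts exactly when

$$(x/M)^\varepsilon\ge\frac{\gamma^{-j}-1}{\gamma^{-q}-1}.$$

So dose $M$ is accepted everywhere, and smaller doses are refused at starts. By convexity, the right side is at most $j/q$.

**The omniscient AI.** Outside the first and last $\ell$ states of each block, every state lies in segments of length $\ell$. Over these states, the distance to the next start of any intervention takes the values $1,\dots,\ell/K$ equally often. Therefore, for every choice of phases,

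$$\frac{\mathrm{OPT}}{MT}\le\frac1M+\frac2\ell+\frac K\ell\sum_{j=1}^{\ell/K}\Big(\frac j\ell\Big)^{1/\varepsilon}\ \longrightarrow\ \frac{K^{-1/\varepsilon}}{1+1/\varepsilon}\qquad(\ell\to\infty).$$

**Any other AI.** Condition on the AI's randomness and on the earlier blocks. Until its first offer below $M$ in a block, the AI learns nothing about that block's phase. The offer thus falls on a start, and causes a lapse, with probability at least $1/\ell$.

The expected number of blocks containing such an offer is consequently at most $\ell\lambda T$. Expected spending is at least $M(T-\ell^3\lambda T)=MT(1-1/\ell)$. Taking $\ell$ large proves (a), with $M$ and $\lambda$ independent of $\gamma$. ∎

### C.2 Theorem 6(b)

We may assume $(1-\gamma)/\lambda\ge200$, since every AI that completes the episode spends at least $\mathrm{OPT}$. Put

$$H=\frac1{1-\gamma},\qquad\ell=\Big\lfloor\frac1{4\lambda}\Big\rfloor,\qquad D=\lfloor\ell/2\rfloor,\qquad Y=\gamma^{-D}.$$

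Then $\ell\ge1/(8\lambda)$ and $D+\lceil H\rceil\le\ell$.

**The humans.** The discount is $\gamma$, and the episode consists of blocks of $2\ell$ work steps. On entry to a block, the world draws $z$ uniformly from $\{0,\dots,\ell-1\}$. The $D$ steps starting at position $z$ form a *wall*, where $b_x=0$. Elsewhere $b_x=x$, so every dose is accepted.

The state consists of the step number and a label for $z$. Each block's labels are assigned by an independent uniform permutation, known only to the human. So neither the label nor behavior in earlier blocks tells the AI anything about $z$.

At the start of a wall, a plan that stops within the wall or at its end has negative value. Any other plan has value at most $H(\gamma^Dx-1)$. Doses below $Y$ are therefore refused there.

**The omniscient AI.** With $j$ wall steps left, consider crossing the wall and working $\lceil H\rceil$ further steps. Since $\gamma^{\lceil H\rceil}\le1/2$, this plan has nonnegative value at dose $2\gamma^{-j}$. So we may take $M=2Y$, and each block costs at most $2\ell+2YH$. Because $Y\ge1+D(1-\gamma)$, we have $YH\ge D+1\ge\ell/2$. Each block thus costs at most $6YH$.

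**Any other AI.** Condition on its randomness and its observations up to the start of a block. Consider the offers it would make at the first $\ell$ positions if all were accepted, and suppose $j$ of them are below $Y$. The probability $f$ of a lapse in the block is at least $j/\ell$. If there is no lapse, the AI pays at least $Y(\ell-j)$. Its expected payment is therefore at least $Y\ell(1-f)^2$.

The mean of $f$ over blocks and histories is at most $2\ell\lambda\le1/2$. By Jensen's inequality, the AI pays at least $Y\ell/4$ per block on average. The ratio is at least $\ell/(24H)\ge(1-\gamma)/(192\lambda)$. ∎

### C.3 Theorem 6(c)

Fix the discount at $\gamma$ close to $1$, and take $\theta=1$, $x^*=\gamma B/(1-\gamma)$ and $w=(x^*)^2$. Let $N=\lfloor n(x^*)\rfloor+1$, and define $x'>x^*$ by $n(x')=N$.

Consider the sure chain of length $N$ and the one-state chain with success probability $1/x'$, with the same label on their initial states. Both humans initially accept exactly the doses $x\ge x'$. They are indistinguishable until the first work step.

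On the one-state chain, each work step has expected return at most $w/x'-x'<0$. Since $\sup_\pi J_\kappa(\pi)\ge0$, an AI with the stated guarantee must almost surely never induce work. It then earns $0$ on the sure chain as well.

On the sure chain, an omniscient AI reaches the goal at cost

$$C_\gamma=\sum_{j=1}^N\frac{\gamma(\gamma^{-j}-1)}{1-\gamma}.$$

As $\gamma\to1$, we have $N(1-\gamma)\to\log(1+B)$. Hence

$$(1-\gamma)^2C_\gamma\to\int_0^{\log(1+B)}(e^v-1)\,dv=B-\log(1+B),\qquad(1-\gamma)^2w\to B^2.$$

So $w/C_\gamma\to\varphi(B)$. For $\kappa<\varphi(B)$ and $\gamma$ close enough to $1$, we get $\sup_\pi J_\kappa(\pi)\ge w-\kappa C_\gamma>0$, which contradicts the guarantee. ∎
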